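# Compressive Rate Estimation without Sparsity: Optimal Pilot Powers for Random Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive rate estimation, a network controller predicts the rates of $N$ interfering links from $M\ll N$ superposed pilots. The existing guarantees cover all schedules, but they need compressible channels or deteriorate with the transmit power. We ask what can be guaranteed for a typical schedule if nothing is assumed about the channel or the power. Let each link be scheduled independently with probability $q$. We show that the minimax mean-square rate gap, with gaps truncated at one nat, is of order $\rho=(1-q)\log(N/M)/(qM)$. For Gaussian pilots with arbitrary blockwise powers we find its exact asymptotic value, $\rho/4$. It is attained by a polynomial-time decoder when the transmitters draw their pilot powers from the density $(1+w^2)^{-3/2}$. With i.i.d. Gaussian pilots no decoder gets below $\rho/2$, so these need at least twice as many pilots. With arbitrary pilots no decoder gets below $\rho/(2\pi)$.

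## I. Introduction

A controller that pairs device-to-device links has to know which rates the links would achieve together. Measuring all cross channels takes $N$ pilot symbols. Schreck, Jung and Stańczak [1] proposed to let all transmitters send $M<N$ random pilots at once, and to estimate the rates from the superpositions. They bound the rate gap for all schedules simultaneously. Their bounds are proportional to the transmit power, and the bound for their non-linear decoder is small only for nearly sparse channels.

A rate, however, depends on the interferers only through a sum of gains. In a typical schedule the many weak interferers average out, and only the strong ones have to be identified. So rates may be compressible when channels are not. We ask: *how accurately can $M$ pilots predict the rate in a random schedule, for every channel and every power, and which pilots do this best?*

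The closest work we know concerns data streams and sparse recovery. Braverman, Krauthgamer and Yang [2] estimate norms over subsets of coordinates. They obtain multiplicative accuracy for insertion-only and entry-wise streams, and additive accuracy for turnstile streams, with space determined up to logarithmic factors. Szegedy and Thorup [3] optimize the variance of subset sums over random subsets, for samplers that see the individual weights. Heavy-hitter sketches [4], the capacity-and-Fano bounds of [5], and the theory of randomized $\ell_p\to\ell_{p'}$ approximation [6], [7] describe up to constant factors how well large coordinates can be found by linear measurements. They suggest the order $\rho$, but do not separate pilot designs that differ by a constant factor. Sharp thresholds are known for i.i.d. Gaussian matrices and exactly sparse signals in external noise [8].

### A. Our Contribution

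We prove the following about the limit of (worst-case mean-square gap)$/\rho$ under optimal decoding.

| Pilots | Constant |
|---|---|
| i.i.d. Gaussian, as in [1] | at least $1/2$ |
| Gaussian with arbitrary blockwise powers | exactly $1/4$ |
| arbitrary | between $1/(2\pi)$ and $1/4$ |

All three lower bounds follow from one inequality, Lemma 2, which holds for every measurement matrix. To our knowledge this inequality, the optimal power law and the constants are new.

Several ingredients are borrowed. Random rescaling of coordinates appears in precision sampling [9]. Power allocation with successive decoding is central to sparse superposition codes [10]. Our thresholding rounds are stagewise matching pursuit [11], analyzed by Gaussian conditioning as in [10], [12]. The variance identity behind Lemma 3 is that of [3]. Our hard channels are self-decomposable in Lévy's sense [13].

### B. Notation

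Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathsf h$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy. A *phase* is a uniform random point of the complex unit circle. Integrals without limits are over $(0,\infty)$.

## II. System Model

The links are indexed by $\mathcal N=\{1,\dots,N\}$. Fix a receiver $i$. We absorb the transmit powers and the noise variance into its channel vector $h\in\mathbb C^N$. Thus $x_j=|h_j|^2$ is the power received from transmitter $j$, relative to the noise. In a schedule $\mathcal S\ni i$, link $i$ has the rate

$$r(h,\mathcal S)=\log\Big(1+\frac{x_i}{J}\Big),\qquad J=1+\sum_{j\in\mathcal S\setminus\{i\}}x_j .$$

The vector $h$ is arbitrary.

## III. Rate Estimation from Superposed Pilots

### A. Channel Measurement

Transmitter $j$ sends column $j$ of a random matrix $\Phi\in\mathbb C^{M\times N}$, whose law does not depend on the channel. The receiver observes

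$$z=\Phi h+g_0,\qquad g_0\sim\mathcal{CN}(0,I_M),$$

and feeds $z$ back without error. A *protocol* consists of the law of $\Phi$, which is common to all receivers, and of estimators $\hat r_i$. These may depend on $z$, on $\mathcal S$, and on all randomness used to generate $\Phi$. The rate gap is $\Delta_i=|\hat r_i-r(h,\mathcal S)|$.

**Definition 1 (Gaussian design).** The rows of $\Phi$ are split into $B$ blocks of lengths $M_1,\dots,M_B$. Powers $w_{lj}\ge0$ are drawn from an arbitrary joint law. Given the powers, the entries of $\Phi$ are independent, and those in block $l$ and column $j$ are $\mathcal{CN}(0,w_{lj})$.

This class contains i.i.d. pilots, orthogonal groups of users, and spatially coupled matrices [14].

### B. Problem Statement

Without assumptions on $h$, no useful guarantee can hold for every schedule.

**Proposition 1.** For every protocol and every integer $1\le n\le N$ there are a schedule $\mathcal S$ of size $n$ and a link $i\in\mathcal S$ with

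$$\sup_h\mathbb E\min\{\Delta_i^2,1\}\ge\frac12\Big(1-\frac{M}{N-n+1}\Big).$$

The proof is given in Section VII-A. We therefore average over schedules, while keeping the worst case over channels.

**Definition 2 (Risk).** Let $\mathcal S$ contain $i$, and every other link independently with probability $q$. The risk of a protocol is

$$\mathcal R=\max_{i}\ \sup_{h\in\mathbb C^N}\ \mathbb E\min\{\Delta_i^2,1\},$$

where the pilots, the noise and $\mathcal S$ are independent.

The risk controls the following pairing rule. The controller proposes each link with probability $q$, so $n=qN$ links on average. It keeps those whose estimated rate exceeds their requirement by at least $\varepsilon\le1$. Dropping links only raises the other rates. Hence a kept link misses its requirement, or a link with margin $2\varepsilon$ is dropped, only if $\Delta_i>\varepsilon$. On average this happens to at most $n\mathcal R/\varepsilon^2$ links.

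**Assumption 1.** Put

$$L=\log\frac NM,\qquad K=\frac ML,\qquad \rho=\frac{1-q}{qK}.$$

Limits are taken along sequences with $L\to\infty$, $qK\to\infty$ and $q\le q_0<1$.

### C. A Protocol with Random Pilot Powers

The probability density $\nu_*(s)=(1+s^2)^{-3/2}$ on $(0,\infty)$ satisfies

$$\frac1t\int_0^t\nu_*(s)\,ds+\int_0^t s\,\nu_*(s)\,ds=1\qquad\text{for all }t>0. \tag{1}$$

Indeed, the two terms are $(1+t^2)^{-1/2}$ and $1-(1+t^2)^{-1/2}$. Because of (1), $\nu_*$ will describe both the best pilot powers and the worst channel.

Fix a small $\eta>0$ and put

$$k=\lfloor\eta^3K\rfloor,\qquad d=\lceil\eta^{-2}\rceil,\qquad m'=\lfloor\eta M\rfloor,\qquad m=M-2m'.$$

Draw $w_1,\dots,w_N$ independently from $\nu_*$ and clip them to $[\eta,1/\eta]$. Then $\mathbb Ew_j=1-(\sqrt{1+\eta^2}-1)(\eta^{-1}-1)\le1$.

We use three blocks, of lengths $m',m,m'$, with observations $z^{(1)},z^{(2)},z^{(3)}$. Blocks 1 and 3 have unit powers. In block 2 transmitter $j$ sends $\sqrt{w_j}\,g_j$, where $g_j\sim\mathcal{CN}(0,I_m)$. For each receiver $i$ the controller proceeds in three stages.

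1. *Pursuit.* Run $12k$ steps of orthogonal matching pursuit on block 1. Let $\mathcal A_0$ consist of $i$ and the selected indices.

2. *Thresholding.* For $t=0,\dots,d-1$, let $y_t$ be the component of $z^{(2)}$ orthogonal to all $g_j$ with $j\in\mathcal A_t$. Put
$$\mathcal A_{t+1}=\mathcal A_t\cup\{j\in\mathcal N:\ |g_j^Hy_t|>(1+2\eta)\sqrt L\,\|y_t\|\}.$$
If this set has more than $M/\sqrt L$ elements, keep $\mathcal A_{t+1}=\mathcal A_t$ instead. The final list is $\mathcal A=\mathcal A_d$.

3. *Estimation.* Let $X$ consist of the columns of block 3 indexed by $\mathcal A$. Compute
$$\Omega=(X^HX)^{-1},\qquad \hat h=\Omega X^Hz^{(3)},\qquad \hat R=\frac{\|z^{(3)}-X\hat h\|^2}{m'-|\mathcal A|}.$$

Given a schedule, put $\mathcal S'=(\mathcal S\setminus\{i\})\cap\mathcal A$ and

$$\tilde J=1+\sum_{j\in\mathcal S'}\big(|\hat h_j|^2-\hat R\,\Omega_{jj}\big)+q(\hat R-1),\qquad \hat r_i=\log\Big(1+\frac{|\hat h_i|^2}{\max\{\tilde J,1\}}\Big). \tag{2}$$

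Thus listed interferers are counted individually, and the others are replaced by their mean contribution.

## IV. Rate Gap Analysis

### A. Tools

We use the standard Chernoff, Bernstein and Gaussian singular value bounds. We also use that an $m'\times N$ matrix with i.i.d. $\mathcal{CN}(0,1/m')$ entries has restricted isometry constant $\delta_s\le\delta$ with probability at least $1-2e^{-c_\delta m'}$, provided $m'\ge C_\delta s\log(eN/s)$ [16].

**Theorem 1 ([15], [16, Theorem 6.25]).** There are absolute constants $\delta_*,C>0$ with the following property. Let $\delta_{13k}(\Phi)\le\delta_*$ and $y=\Phi a+e$, where $a$ is $k$-sparse. Then the output $\hat a$ of $12k$ steps of orthogonal matching pursuit satisfies $\|y-\Phi\hat a\|\le C\|e\|$.

For the lower bounds we need the Donsker–Varadhan inequality for bounded $f$,

$$D(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f. \tag{3}$$

We also need Mecke's formula [17]: for a Poisson process $\Xi$ with intensity $\pi$ and $f\ge0$, we have $\mathbb E\sum_{a\in\Xi}f(a,\Xi)=\int\mathbb Ef(a,\Xi+\delta_a)\,\pi(da)$.

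### B. The Achievable Gap

A few very strong interferers are absent from most schedules, so the total received power is the wrong scale. We use instead the solution $T$ of

$$T=1+\sum_{j}\min\{x_j,T/k\}.$$

It exists and is unique, because the right side divided by $T$ decreases continuously and strictly from $\infty$ to $0$. Call $j$ *light* if $x_j\le T/k$. Fewer than $k$ indices are not light, and $1+\sum_{j\text{ light}}x_j\le T$.

In the next two results and their proofs, $\eta$ is below a small absolute constant. The constants $c>0$ and those in $O(\cdot)$ may depend on $\eta$ and $q_0$, but not on $h$. An event is *likely* if it has probability $1-O(e^{-cK})$.

**Lemma 1.** There is a likely event $E$, independent of block 3 and of $\mathcal S$, with the following properties. On $E$ we have $1+\sum_{j\notin\mathcal A}x_j\le C_0T$ for an absolute constant $C_0$. Moreover, on $E$ the set $\mathcal N\setminus\mathcal A$ splits into a set $\mathcal U$ of light indices and a set $\mathcal W$ such that

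$$\sum_{j\in\mathcal U}x_j^2\le(1+22\eta)\frac{T^2}{4K},\qquad \mathbb E\Big[1_E\sum_{j\in\mathcal W}x_j^2\Big]=O\Big(\frac{T^2}{KL}\Big).$$

**Theorem 2.** The protocol of Section III-C runs in polynomial time, has mean pilot power at most one, and satisfies

$$\limsup\ \mathcal R/\rho\le(1+30\eta)/4.$$

The proofs are given in Sections VII-B and VII-C.

### C. Preliminary Results for the Lower Bounds

**Definition 3 (Profile).** A profile is a bounded, integrable, non-increasing, right-continuous function $\nu\ge0$ on $(0,\infty)$. A random coefficient *has profile* $\nu$ if it equals $\sum_a\sqrt{s_a}\,\vartheta_a$. Here $\{s_a\}$ is a Poisson process with intensity $\nu(s)\,ds/s$ and the $\vartheta_a$ are independent phases. We call the terms *paths* and the $s_a$ their *energies*.

The series converges almost surely and has second moment $\int\nu$. To a profile $\nu_j$ we associate the measure $\mu_j$ with $\mu_j((s,\infty))=\nu_j(s)$. It has mass $\nu_j(0+)$, and $\int s\,d\mu_j=\int\nu_j$.

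Because profiles are non-increasing, amplifying such a channel has the same effect in law as adding independent paths. Amplification changes the entropy of $M$ measurements by a known amount. This limits how visible an additional path can be.

**Lemma 2.** Let the entries $h_j$ of $h$ be independent with profiles $\nu_j$. Let $\Phi$ be any random matrix with $M$ rows, independent of $h$. Let $P$ be the law of $(\Phi,\Phi h)$, and let $P_{j,s}$ be its law after one path of energy $s$ is added to $h_j$. Then

$$\sum_j\int D(P_{j,s}\|P)\,\mu_j(ds)\le M .$$

The proof is given in Section VII-D. To apply the lemma we use the following setting. Fix $\kappa>0$ and a nonzero profile $\nu\le1$ with $\int s^3\nu(s)\,ds<\infty$. Consider receiver $N$. Let its interfering coefficients $h_1,\dots,h_{N-1}$ be i.i.d. with profile $\lambda\nu$, where $\lambda=\kappa K/(N-1)$. In this setting $h$ and $\Phi$ refer to the first $N-1$ coordinates and columns. Put

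$$\mathsf m=\sum_{j<N}\mathbb E\operatorname{Var}(x_j\mid\Phi,\Phi h).$$

Given thresholds $t_j\in(0,\infty]$, write $h_j=h_j^<+h_j^>$, where $h_j^<$ collects the paths of energy below $t_j$. The two parts are independent, and $h_j^<$ has profile $\nu_j=\lambda\nu1_{(0,t_j)}$. Now let $P$ be the law of $(\Phi,\Phi h^<,h^>)$, and let $P_{j,s}$ be its law after a path of energy $s$ is added to $h_j^<$. The independent component $h^>$ does not change the divergences, so Lemma 2 applies to these laws.

**Lemma 3.** In this setting:

(a) Every protocol satisfies $\displaystyle\frac{\mathcal R}{\rho}\ge\frac{\mathsf m/K}{(\kappa\int\nu)^2}-o(1)$.

(b) There are events $E_j$ with $P(E_j)\le e^{-L}$ such that, with $p_j(s)=P_{j,s}(E_j)$,

$$\mathsf m\ge\sum_j\int s\,\nu_j(s)\,(1-p_j(s))\,ds-o(K).$$

The error terms are uniform in the protocol and the thresholds.

One can read $p_j(s)$ as the probability that a path of energy $s$ at transmitter $j$ is detected. For Gaussian designs, the next lemma says that almost no path below the matched-filter threshold is detected.

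**Lemma 4.** In the same setting, let $\Phi$ be a Gaussian design with deterministic powers $w_{lj}>0$ and $\min_lM_l/L\to\infty$. Put

$$R_l=\sum_jw_{lj}\int\nu_j,\qquad \omega_j=\sum_l\frac{M_lw_{lj}}{R_l}.$$

Suppose that, for a fixed $\eta>0$,

$$\omega_jt_j=L/(1+\eta)\quad\text{for all }j. \tag{4}$$

Then $\sum_j\int p_j\,d\mu_j=o(K)$, uniformly in the powers.

The proofs are given in Sections VII-E and VII-F.

### D. Lower Bounds

The following bounds allow unlimited pilot power and unlimited computation.

**Theorem 3.** Every protocol that uses a Gaussian design with $B=o(K)$ blocks satisfies $\liminf\mathcal R/\rho\ge1/4$. If the entries of $\Phi$ are i.i.d. $\mathcal{CN}(0,w)$ with $w>0$, then $\liminf\mathcal R/\rho\ge1/2$.

**Theorem 4.** Every protocol satisfies $\liminf\mathcal R/\rho\ge1/(2\pi)$.

The proofs are given in Sections VII-G and VII-H. We can now count pilots.

**Corollary 1.** Let $n=qN$, $q\le q_0$, $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Put

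$$M_0=(1-q)\,N\,\frac{\log(n\varepsilon^2)}{n\varepsilon^2}.$$

For Gaussian designs with a fixed number $B\ge3$ of blocks, the least number of pilots that allows $\mathcal R\le\varepsilon^2$ is $(\frac14+o(1))M_0$. It is at least $(\frac12-o(1))M_0$ for i.i.d. Gaussian pilots, and at least $(\frac1{2\pi}-o(1))M_0$ for any pilots.

Indeed, for fixed $a>0$ the choice $M=\lceil aM_0\rceil$ satisfies Assumption 1 and gives $\rho\sim\varepsilon^2/a$. Theorems 2–4 then apply, and smaller $M$ are covered because additional pilots can be ignored.

Note that $M_0\sim k_0\log(N/k_0)$ with $k_0=(1-q)/(q\varepsilon^2)$. So the scaling law of [1] survives without sparsity. The role of the sparsity is taken by a number that depends only on the load and the accuracy, and that decreases as more links are scheduled.

## V. Numerical Examples

The table lists the leading terms of the root-mean-square gap in nats, for small $q$. They are evaluations of asymptotic formulas, and are neither simulations nor finite-size guarantees.

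| $n$ | $M/N$ | $\sqrt{\rho/2}$ | $\sqrt{\rho/4}$ | $\sqrt{\rho/(2\pi)}$ |
|---|---|---|---|---|
| $10^3$ | $0.1$ | $0.107$ | $0.076$ | $0.061$ |
| $10^4$ | $0.01$ | $0.152$ | $0.107$ | $0.086$ |
| $10^5$ | $0.01$ | $0.048$ | $0.034$ | $0.027$ |

## VI. Conclusion

The rates of a random schedule can be estimated from a vanishing fraction of the $N$ orthogonal pilots, whatever the channel and the power. Among Gaussian designs the optimal constant is $1/4$. Reaching it requires unequal pilot powers, but only a greedy decoder.

We have not determined the constant for unrestricted pilots, where our bounds differ by a factor $\pi/2$. We expect the answer to be $1/4$ there too. Quantized feedback, and schedules optimized after the measurement, are not covered.

## VII. Proofs

### A. Proof of Proposition 1

Fix a set $\mathcal C$ of $N-n+1$ indices. The columns in $\mathcal C$ that lie outside the span of the other columns in $\mathcal C$ are linearly independent, so there are at most $M$ of them. Hence some column $i\in\mathcal C$ lies in the span of the others with probability at least $1-M/|\mathcal C|$.

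Take $\mathcal S=\{i\}\cup(\mathcal N\setminus\mathcal C)$. Let $h$ vanish outside $\mathcal C$, be i.i.d. $\mathcal{CN}(0,\sigma^2)$ on $\mathcal C\setminus\{i\}$, and have $h_i$ uniform on $\{0,3\}$. On the event above, the total variation distance between the two conditional laws of $z$ tends to zero as $\sigma\to\infty$. The two rates differ by $\log10>2$, so every estimate misses one of them by more than 1. ∎

### B. Proof of Lemma 1

*Step 1: pursuit.* Divide block 1 by $\sqrt{m'}$. Since $k\log(eN/k)\sim\eta^3M$, the hypothesis of Theorem 1 is likely. Let $a$ be the restriction of $h$ to the indices that are not light, and let $e$ collect the light indices and the noise. Then $\|e\|^2\le2T$ is likely. The vector $a-\hat a$ is $13k$-sparse, so Theorem 1 and the restricted isometry property bound $\|a-\hat a\|^2$ by an absolute multiple of $T$. As $\hat a$ is supported in $\mathcal A_0$,

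$$1+\sum_{j\notin\mathcal A_0}x_j\le C_0T. \tag{5}$$

*Step 2: the powers.* For all $t>0$ we have $\mathbb E[(w_j+1/t)1\{w_j\le t\}]\le1+\eta$. For $t<\eta$ the left side vanishes. For $\eta\le t<1/\eta$ the bound follows from (1). For $t\ge1/\eta$ it follows from $\mathbb Ew_j\le1$. Put

$$b_j=w_jx_j,\qquad \Psi(\tau)=\sum_{j:\,b_j\le\tau}\Big(b_j+\frac{x_j^2}{\tau}\Big),\qquad \tau_-=\frac T{8K},\qquad \tau_+=\frac T{\eta^2K}.$$

If $b_j\le\tau\le\tau_+$, then $x_j\le\tau/\eta\le T/k$. So only light indices contribute to $\Psi(\tau)$, and each contributes $O(T/K)$. Taking $t=\tau/x_j$ above gives $\mathbb E\Psi(\tau)\le(1+\eta)(T-1)$.

By Chernoff's bound it is likely that $1+\Psi\le(1+2\eta)T$ at all of the $O(1)$ points $\tau_+(1+\eta)^{-l}$ in $[\tau_-,\tau_+]$. For $\tau\le\tau'\le(1+\eta)\tau$ we have $\Psi(\tau)\le(1+\eta)\Psi(\tau')$. Hence it is likely that

$$1+\Psi(\tau)\le(1+4\eta)T\qquad\text{for all }\tau\in[\tau_-,\tau_+]. \tag{6}$$

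From now on we condition on block 1 and on powers for which (5) and (6) hold.

*Step 3: the test statistics.* Write $z^{(2)}=Gu$. Here $G=(g_0,g_1,\dots,g_N)$ has the noise of block 2 as column 0, and $u=(1,\sqrt{w_1}h_1,\dots,\sqrt{w_N}h_N)$. Let $u^{\mathcal C}$ be $u$ with the entries in $\mathcal C$ set to zero, and put $R_t=\|u^{\mathcal A_t}\|^2$. Let $\Pi_t$ project onto the vectors that vanish on $\mathcal A_t$ and are orthogonal to $u$. Since $G^Hy_t$ vanishes on $\mathcal A_t$ and $u^HG^Hy_t=\|y_t\|^2$,

$$(I-\Pi_t)G^Hy_t=\|y_t\|^2\,u^{\mathcal A_t}/R_t .$$

Let $f_0,f_1,\dots$ be the Gram–Schmidt vectors of $y_0,y_1,\dots$, with a measurable choice of a new unit vector in case of linear dependence. The thresholding stage can be run by revealing, in this order, $Gu$, the columns in $\mathcal A_0$, $G^Hf_0$, the columns in $\mathcal A_1$, $G^Hf_1$, and so on. Each step reveals a linear function of $G$ determined by the past.

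Just before $G^Hf_s$ is revealed, the part $(I-\sum_{l<s}f_lf_l^H)G\,\Pi_s$ is therefore still standard Gaussian on its subspace. So $\Pi_sG^Hf_s$ is conditionally $\mathcal{CN}(0,\Pi_s)$. Adding a conditionally independent $\mathcal{CN}(0,I-\Pi_s)$ vector gives i.i.d. standard Gaussian vectors $\gamma_0,\dots,\gamma_{d-1}$ with $\Pi_tG^Hf_s=\Pi_t\gamma_s$ for $s\le t$.

Write $y_t/\|y_t\|=\sum_{s\le t}\alpha_sf_s$, where $\sum|\alpha_s|^2=1$, and put $\gamma=\sum_{s\le t}\alpha_s\gamma_s$. For $j\notin\mathcal A_t$ we obtain $g_j^Hy_t/\|y_t\|=c_tu_j+\gamma(j)$, where $c_t=(\|y_t\|-(u^{\mathcal A_t})^H\gamma)/R_t$. By Cauchy–Schwarz,

$$\Big|\frac{g_j^Hy_t}{\|y_t\|}-c_tu_j\Big|^2\le\Gamma_j:=\sum_{s<d}|\gamma_s(j)|^2. \tag{7}$$

The $\Gamma_j$ are i.i.d. Gamma variables of shape $d$.

*Step 4: three likely events.* Put

$$\mathcal G=\{j\notin\mathcal A_0:\ b_j>\eta^9R_0/(2K)\},\qquad \mathcal F=\{j:\ \Gamma_j>(1+\eta)^2L\}.$$

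First, $|\mathcal G|=O(K)$, so it is likely that $\sum_{j\in\mathcal G}\Gamma_j=O(K)$.

Second, $\mathbb E|\mathcal F|\le Me^{-\eta L}$ for large $L$. Hence $\Pr\{|\mathcal F|\ge K/L\}\le(eL^2e^{-\eta L})^{K/L}$, and $|\mathcal F|<K/L$ is likely.

Third, call $\mathcal C\supseteq\mathcal A_0$ *admissible* if it has at most $K/L$ elements outside $\mathcal A_0\cup\mathcal G$. There are $e^{O(K)}$ admissible sets, each of size $O(K)$. For fixed $\mathcal C$, the squared residual of $z^{(2)}$ on the columns in $\mathcal C$ is $\|u^{\mathcal C}\|^2$ times a Gamma variable of shape $m-|\mathcal C|$. Outside probability $O(e^{-cK\sqrt L})$, this variable is $(1+O(L^{-1/4}))m$ and $|\gamma_s^Hu^{\mathcal C}|^2\le\|u^{\mathcal C}\|^2M/\sqrt L$ for all $s$. By a union bound it is likely that

$$|c_t|^2=(1+o(1))\,m/R_t\qquad\text{whenever }\mathcal A_t\text{ is admissible}. \tag{8}$$

Let $E$ be the intersection of these three events with (5) and (6). We now argue on $E$.

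*Step 5: a round with little progress.* Let $t_*$ be the first $t$ for which

$$R_{t+1}<\eta^7R_0\qquad\text{or}\qquad R_{t+1}\ge(1-\eta)R_t .$$

Since $(1-\eta)^d<\eta^7$, we have $t_*<d$. Also $R_t\ge\eta^7R_0$ for all $t\le t_*$.

Suppose that $t\le t_*$ and $\mathcal A_t\subseteq\mathcal A_0\cup\mathcal G\cup\mathcal F$. For $j$ outside this union, (8) gives $|c_tu_j|\le\eta\sqrt L$, so $j$ is not selected, by (7). By induction the inclusion holds for all $t\le t_*+1$. In particular, the size limit is not reached in these rounds.

Now let $t=t_*$ and $\tau=(1+4\eta)^2LR_t/m$. By (5), $R_0\le C_0T/\eta$. Hence

$$R_t/K\le\tau\le(1+11\eta)R_t/K\le\tau_+ .$$

Split $\mathcal N\setminus\mathcal A_{t+1}$ into the set $\mathcal U$ where $b_j\le\tau$ and the set $\mathcal W$ where $b_j>\tau$. Then $\mathcal U$ is light and $\mathcal W\subseteq\mathcal G$. It suffices to prove the bounds for these sets, because later rounds only remove elements from them.

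*Step 6: the missed indices.* For $j\in\mathcal W$, (8) gives $|c_tu_j|\ge(1+3\eta)\sqrt{Lb_j/\tau}$. As $j$ was not selected, (7) forces $\Gamma_j\ge\eta^2Lb_j/\tau$. Consequently

$$\sum_{j\in\mathcal W}b_j=O(R_t/L),\qquad \sum_{j\in\mathcal W}x_j^2\le\frac{\tau_+}{\eta^3L}\sum_{j\notin\mathcal A_0}x_j\Gamma_j .$$

By (5), the last expression has conditional mean $O(T^2/(KL))$.

*Step 7: the indices below the threshold.* If $R_{t+1}<\eta^7R_0$, then $\sum_{\mathcal U}x_j^2\le\eta^{-2}\tau_+R_{t+1}\le C_0\eta^2T^2/K$. If $\tau<\tau_-$, then $\sum_{\mathcal U}x_j^2\le\tau_-\Psi(\tau_-)\le(1+4\eta)T^2/(8K)$. Both bounds suffice.

In the remaining case $R_{t+1}\ge(1-\eta)R_t$, and so

$$1+\sum_{j\in\mathcal U}b_j=R_{t+1}-\sum_{j\in\mathcal W}b_j\ge(1-2\eta)R_t\ge(1-13\eta)K\tau .$$

Inserting this in (6) and maximizing over $\tau$ gives

$$\sum_{j\in\mathcal U}x_j^2\le\tau\big((1+4\eta)T-(1-13\eta)K\tau\big)\le\frac{(1+4\eta)^2}{1-13\eta}\,\frac{T^2}{4K}\le(1+22\eta)\frac{T^2}{4K}.\qquad∎$$

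### C. Proof of Theorem 2

Since $|\mathcal A|=o(m')$, it is likely that $\|\Omega\|\le2/m'$. Next, $J\ge1+\sum_{j\in\mathcal S\setminus\{i\}}\min\{x_j,T/k\}$, and the right side has mean at least $qT(1-1/k)$. By Chernoff's bound, $J\ge(1-\eta)qT$ outside probability $e^{-cqK}$. Let $E'$ be the intersection of these two events with $E$. Its complement has probability $o(\rho)$.

Put $R=1+\sum_{j\notin\mathcal A}x_j$. By (2), $\tilde J-J=e_{\mathcal U}+e_{\mathcal W}+e'$, where

$$e_{\mathcal C}=\sum_{j\in\mathcal C}(q-1\{j\in\mathcal S\})\,x_j,$$

$$e'=\sum_{j\in\mathcal S'}\big(|\hat h_j|^2-x_j-R\,\Omega_{jj}\big)+\Big(q-\sum_{j\in\mathcal S'}\Omega_{jj}\Big)(\hat R-R).$$

Condition on the first two stages, on $X$ and on $\mathcal S$. Then $z^{(3)}-Xh_{\mathcal A}\sim\mathcal{CN}(0,RI)$. So $\hat h-h_{\mathcal A}\sim\mathcal{CN}(0,R\Omega)$, and $\hat R$ is independent of $\hat h$, with mean $R$ and variance $R^2/(m'-|\mathcal A|)$. For $\xi\sim\mathcal{CN}(0,\Sigma)$ we have $\operatorname{Var}\|a+\xi\|^2=2a^H\Sigma a+\operatorname{tr}\Sigma^2$. Hence, on $E'$, the conditional second moment of $e'$ is

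$$O\Big(\frac{TJ}M+\frac{T^2}M\Big(q+\frac{|\mathcal S'|}{m'}\Big)\Big).$$

Using $\mathbb E|\mathcal S'|\le qm'$ and $J\ge(1-\eta)qT$, we get

$$\mathbb E\big[1_{E'}(e'/J)^2\big]+\mathbb E\big[1_{E'}|\hat h_i-h_i|^2/J\big]=O\big(1/(qM)\big)=o(\rho).$$

Given the first two stages, $e_{\mathcal C}$ has mean zero and variance $q(1-q)\sum_{\mathcal C}x_j^2$. So Lemma 1 gives

$$\mathbb E\big[1_{E'}(e_{\mathcal W}/J)^2\big]=o(\rho),\qquad \mathbb E\big[1_{E'}(e_{\mathcal U}/J)^2\big]\le\frac{1+22\eta}{(1-\eta)^2}\,\frac\rho4 .$$

Since $\mathcal U$ is light, Bernstein's inequality bounds the probability of $E'\cap\{|e_{\mathcal U}|>\eta J\}$ by $2e^{-cqK}$. Chebyshev's inequality bounds that of $E'\cap\{|e_{\mathcal W}+e'|>\eta J\}$ by $o(\rho)$. So, outside probability $o(\rho)$, the event $E'$ holds and $|\tilde J-J|\le2\eta J$.

The map $s\mapsto\log(1+s^2)$ is 1-Lipschitz and $J\ge1$. On the event just described we therefore have

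$$\Delta_i\le\Big|\log\frac{\max\{\tilde J,1\}}J\Big|+\frac{|\hat h_i-h_i|}{\sqrt J}\le\frac{|\tilde J-J|}{(1-2\eta)J}+\frac{|\hat h_i-h_i|}{\sqrt J}.$$

The triangle inequality in $L^2$ completes the proof, since $(1+22\eta)(1-\eta)^{-2}(1-2\eta)^{-2}\le1+30\eta$. ∎

### D. Proof of Lemma 2

By the chain rule for relative entropy we may fix $\Phi$. Let $\epsilon>0$. Let $\Xi_j$ be Poisson processes with the finite intensities $\epsilon\mu_j$, independent of each other and of $h$. For each $s\in\Xi_j$ create a path of energy $se^U$, with an independent $U$ uniform on $[0,\epsilon]$. Let $h_j'$ be the sum of these paths.

The new energies have intensity $(\nu_j(e^{-\epsilon}s)-\nu_j(s))\,ds/s$. So $h_j+h_j'$ has profile $\nu_j(e^{-\epsilon}\,\cdot)$, which means that

$$h+h'\overset{d}{=}e^{\epsilon/2}h .$$

Put $y=\Phi h+\epsilon g_0$ and $y'=y+\Phi h'$, with $g_0$ an independent standard Gaussian vector. Both have finite differential entropy. Adding suitable independent Gaussian noise to $y'$ produces the law of $e^{\epsilon/2}y$. Since the $\Xi_j$ are independent,

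$$\sum_jI(\Xi_j;y')\le I(h';y')=\mathsf h(y')-\mathsf h(y)\le\mathsf h(e^{\epsilon/2}y)-\mathsf h(y)=M\epsilon .$$

Let $P^\epsilon$ be the law of $y'$, and $P^\epsilon_{j,s}$ its law given $\Xi_j=\{s\}$. Mutual information is the mean divergence of the conditional law from the marginal. Keeping only the outcomes with exactly one point gives

$$I(\Xi_j;y')\ge\epsilon\,e^{-\epsilon\nu_j(0+)}\int D(P^\epsilon_{j,s}\|P^\epsilon)\,\mu_j(ds).$$

Divide by $\epsilon$ and let $\epsilon\to0$. The two laws converge weakly to $P_{j,s}$ and $P$. The claim follows from the joint lower semicontinuity of relative entropy and Fatou's lemma. ∎

### E. Proof of Lemma 3

*Moments.* For one coefficient with energies $s_a$ and gain $x$, put $V=\sum s_a$ and $Q=\sum s_a^2$. The $p$th cumulant of $V$ is $\lambda\int s^{p-1}\nu$. Averaging over the phases gives $\mathbb Ex^p\le p!\,\mathbb EV^p=O(\lambda)$ for $p\le4$, and

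$$\mathbb E(x-V)^2=\mathbb E(V^2-Q)=\Big(\lambda\int\nu\Big)^2 .$$

Since $V^2\ge Q$, Cauchy–Schwarz yields $\mathbb E|x^2-Q|=O(\lambda^{3/2})$. The same computation shows that a coefficient with profile $\nu_j$ has

$$\operatorname{Var}x=\int s\,\nu_j+\Big(\int\nu_j\Big)^2. \tag{9}$$

*(a)* The risk is at least the average loss under any distribution of the channel. Put $\bar J=\mathbb EJ=1+q\kappa K\int\nu$ and $Y=J/\bar J$. Take the known direct coefficient $h_N=\bar J$, so that the rate is $f(Y)=\log(1+\bar J/Y)$. As $J-1$ is a sum of independent terms, the moment bounds give $\mathbb E(Y-1)^4=O((qK)^{-2})$.

Fix $\delta\in(0,1/4)$. Let $\hat Y$ be the point of $[1-\delta,1+\delta]$ for which $f(\hat Y)$ is closest to $\hat r_N$. Since $\bar J\to\infty$, eventually $|f'|\ge1-2\delta$ on this interval. If $|Y-1|\le\delta$, then $\min\{\Delta_N,1\}\ge(1-2\delta)|\hat Y-Y|$. Otherwise $(\hat Y-Y)^2\le4\delta^{-2}(Y-1)^4$. Therefore

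$$\mathcal R\ge(1-2\delta)^2\,\mathbb E(\hat Y-Y)^2-o(\rho).$$

Let $\Sigma$ be the conditional covariance matrix of the gains given $(\Phi,\Phi h)$. Given $(\Phi,\Phi h,\mathcal S)$, the estimate is independent of $h$. Since $\mathcal S$ is independent of $(\Phi,h)$,

$$\bar J^2\,\mathbb E(\hat Y-Y)^2\ge\mathbb E\big[q^2\,\mathbf 1^T\Sigma\mathbf 1+q(1-q)\operatorname{tr}\Sigma\big]\ge q(1-q)\,\mathsf m .$$

Now use $\bar J\sim q\kappa K\int\nu$ and $\mathsf m=O(K)$, and let $\delta\to0$.

*(b)* Let $\hat x_j=\mathbb E[x_j\mid\Phi,\Phi h^<,h^>]$ and $E_j=\{\hat x_j>L^{-1/2}\}$. By Markov's inequality, $P(E_j)=O(\lambda\sqrt L)=O(e^{-L}/\sqrt L)$, which is eventually at most $e^{-L}$. Outside $E_j$ we have $(x_j-\hat x_j)^2\ge x_j^2-2x_jL^{-1/2}$. Hence

$$\mathbb E(x_j-\hat x_j)^2\ge\mathbb E[Q_j1_{E_j^c}]-o(\lambda)\ge\int s\,\nu_j(s)(1-p_j(s))\,ds-o(\lambda).$$

In the last step we kept only the energies below $t_j$ and applied Mecke's formula. The conditioning variables determine $(\Phi,\Phi h)$, so the sum of the left sides is at most $\mathsf m$. ∎

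### F. Proof of Lemma 4

We show that matched filters alone almost exhaust the bound of Lemma 2, so that no room is left for detection.

*The statistic.* Write block $l$ of $\Phi h^<$ as $y_l=G_lu_l$. Here $G_l$ is standard Gaussian with columns $g_{lj}$, and $u_l(j)=\sqrt{w_{lj}}\,h_j^<$. Almost surely $u_l\ne0$. Decomposing $G_l$ along $u_l$ gives

$$\frac{g_{lj}^Hy_l}{\|y_l\|}=\frac{\|y_l\|}{\|u_l\|^2}\,u_l(j)+\xi_{lj}.$$

Given $h^<$ and all $y_l$, the $\xi_{lj}$ are centered complex Gaussians of variance at most one, independent over $l$. Given $h^<$, the ratio $\|y_l\|^2/\|u_l\|^2$ is a Gamma variable of shape $M_l$.

Put $\alpha_{lj}=(M_lw_{lj}/(R_l\omega_j))^{1/2}$, so that $\sum_l\alpha_{lj}^2=1$. Then

$$\zeta_j:=\sum_l\alpha_{lj}\frac{g_{lj}^Hy_l}{\|y_l\|}=a_j+\xi_j,\qquad a_j=h_j^<\sqrt{\omega_j}\sum_l\alpha_{lj}^2\chi_l,\qquad \chi_l=\frac{\|y_l\|}{\|u_l\|^2}\sqrt{\frac{R_l}{M_l}},$$

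and $\Pr\{|\xi_j|^2\ge\beta\}\le e^{-\beta}$ for all $\beta\ge0$. This holds both under $P$ and under $P_{j,s}$.

*Under $P$.* By Cauchy–Schwarz, $\sum_j\mathbb E|a_j|^2\le\sum_l\mathbb E[\|y_l\|^2/\|u_l\|^2]=M$. So all but at most $N/L$ indices satisfy $\mathbb E|a_j|^2\le Le^{-L}$. Call these indices *regular*. For regular $j$,

$$P\big(|\zeta_j|\ge\sqrt\beta+L^{1/4}\big)\le e^{-\beta}+\sqrt L\,e^{-L}. \tag{10}$$

*Under $P_{j,s}$ with $s\le t_j$.* Condition (4) gives $w_{lj}t_j\le LR_l/M_l$ for all $l$ and $j$. Before the path is added, $\|u_l\|^2$ has mean $R_l$. By (9) and $\int\nu_j\le\lambda t_j$, its variance is at most $2LR_l^2/M_l=o(R_l^2)$. The added path changes $\|u_l\|$ by $o(\sqrt{R_l})$.

Hence $\chi_l\to1$ in probability, uniformly in all indices and powers, and $\mathbb E\sum_l\alpha_{lj}^2(1-\chi_l)_+\to0$. The other paths in $h_j^<$ have total mean energy at most $\lambda t_j=o(L/\omega_j)$. So there is $\delta\to0$, independent of $j$, $s$ and the powers, with

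$$P_{j,s}\big(|\zeta_j|\ge\sqrt{s\omega_j}-\delta\sqrt L\big)\ge1-\delta .$$

Put $\sqrt\beta=(\sqrt{s\omega_j}-\delta\sqrt L-L^{1/4})_+$ and $F=\{|\zeta_j|\ge\sqrt\beta+L^{1/4}\}$. Then $\beta\le L/(1+\eta)$ and $\beta P_{j,s}(F)\ge s\omega_j-o(L)$.

*Combining the two.* Apply (3) to $f=\max\{L1_{E_j},\beta1_F\}$. We have $f\ge\beta1_F+(L-\beta)1_{E_j}$. For regular $j$, (10) gives $\mathbb E_Pe^f\le3+\sqrt L$. Therefore

$$D(P_{j,s}\|P)\ge s\omega_j+\frac{\eta L}{1+\eta}\,p_j(s)-o(L).$$

For the other indices the same inequality holds trivially with $L$ in place of $o(L)$.

Now integrate against $\mu_j$, which is supported in $(0,t_j]$ and has mass at most $\lambda$, and sum over $j$. The error terms total $o(KL)+O(K)=o(M)$. The first terms total

$$\sum_j\omega_j\int\nu_j=\sum_lM_l=M. \tag{11}$$

By Lemma 2, $M\ge M+\frac{\eta L}{1+\eta}\sum_j\int p_j\,d\mu_j-o(M)$. This is the claim. ∎

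### G. Proof of Theorem 3

*Reductions.* Add $\lceil L\sqrt{K/B}\rceil$ rows to each block, which the estimator may ignore. This changes $M$ and $\rho$ by factors $1+o(1)$, so we may assume $\min_lM_l/L\to\infty$.

Conditioning on the powers can only decrease $\mathsf m$. It therefore suffices to bound $\mathsf m$ from below uniformly over deterministic powers. As a function of the powers, $\mathsf m$ is an infimum, over bounded continuous estimators, of continuous functions. So it is upper semicontinuous, and a lower bound for positive powers extends to non-negative ones. We thus assume $w_{lj}>0$.

*Arbitrary powers.* Fix $\eta\in(0,1/3)$. Take $\kappa=2$ and $\nu=\nu_*1_{(0,1/\eta)}$. We first find thresholds satisfying (4). Put $\Lambda(a)=\int_0^a\int_0^{1/b}\nu(s)\,ds\,db$. For $\theta\in(0,\infty)^B$ let

$$Z(\theta)=\lambda\sum_j\Lambda\Big(\sum_l\theta_lw_{lj}\Big)-\frac{1+\eta}L\sum_lM_l\log\theta_l .$$

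For $a\ge\eta$ we have $\Lambda'(a)=(1+a^2)^{-1/2}$, so $\Lambda(a)\ge(\log a)_+-O(1)$. With $\theta_*=\max_l\theta_l$ and a number $C$ that does not depend on $\theta$,

$$Z(\theta)\ge2K(\log\theta_*)_+-(1+\eta)K\log\theta_*+\frac{1+\eta}L\sum_lM_l\log\frac{\theta_*}{\theta_l}-C.$$

Thus $Z\to\infty$ as $\theta$ leaves compact subsets of $(0,\infty)^B$, and $Z$ has a minimizer. At the minimizer put $1/t_j=\sum_l\theta_lw_{lj}$. Stationarity reads $\theta_lR_l=(1+\eta)M_l/L$, which gives (4).

On $(0,1/\eta)$ we have $-\nu'(s)=3s\nu(s)/(1+s^2)\ge\eta^2s\nu(s)$. So $\mu_j(ds)\ge\eta^2s\,\nu_j(s)\,ds$, and Lemmas 3(b) and 4 give

$$\mathsf m\ge\sum_j\int s\,\nu_j-o(K).$$

By (1), $t_j^{-1}\int\nu_j+\int s\,\nu_j$ equals $\lambda$ if $t_j\le1/\eta$. If $t_j>1/\eta$, the second term alone is at least $(1-\eta)\lambda$. By (4) and (11), $\sum_jt_j^{-1}\int\nu_j=(1+\eta)K$. Hence

$$\mathsf m\ge2(1-\eta)K-(1+\eta)K-o(K)=(1-3\eta)K-o(K).$$

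Since $\kappa\int\nu\le2$, Lemma 3(a) gives $\liminf\mathcal R/\rho\ge(1-3\eta)/4$. Let $\eta\to0$.

*Equal powers.* Here $B=1$. Take $\nu(s)=e^{-\eta s}1_{(0,1)}(s)$, $\kappa=(1+\eta)/\int\nu$ and $t_j=1$. Then (4) holds, and $\mu_j(ds)\ge\eta s\,\nu_j(s)\,ds$. As before, $\mathsf m\ge\kappa K\int s\nu-o(K)$. So

$$\liminf\frac{\mathcal R}\rho\ge\frac{\int s\nu}{(1+\eta)\int\nu},$$

and the right side tends to $1/2$ as $\eta\to0$. ∎

### H. Proof of Theorem 4

Take $\nu(s)=e^{-s^2/2}$, $\kappa=2$ and $t_j=\infty$. Then $\mu_j(ds)=s\,\nu_j(s)\,ds$, and these measures have total mass $2K$. Inequality (3) with $f=L1_{E_j}$ gives $D(P_{j,s}\|P)\ge Lp_j(s)-\log2$. By Lemma 2,

$$\sum_j\int s\,\nu_j(s)\,p_j(s)\,ds\le\frac{M+2K\log2}{L}=K+o(K).$$

Lemma 3(b) now gives $\mathsf m\ge K-o(K)$. Since $(\kappa\int\nu)^2=2\pi$, the theorem follows from Lemma 3(a). ∎

## References

[1] J. Schreck, P. Jung and S. Stańczak, "Compressive rate estimation with applications to device-to-device communications," arXiv preprint, Apr. 2015.

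[2] V. Braverman, R. Krauthgamer and L. F. Yang, "Universal streaming of subset norms," arXiv:1812.00241.

[3] M. Szegedy and M. Thorup, "On the variance of subset sum estimation," arXiv:cs/0702029.

[4] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

[5] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," arXiv:1110.4414.

[6] R. J. Kunsch and M. Wnuk, "Adaptive and non-adaptive randomized approximation of high-dimensional vectors," arXiv:2410.23067.

[7] R. J. Kunsch and M. Wnuk, "Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors," arXiv:2608.00148.

[8] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[9] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," *Proc. FOCS*, 2011.

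[10] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[11] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2012.

[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[13] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[15] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, 2011.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

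[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
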